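# Counting the Local Minima of Multidimensional Scaling at Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract:** We count the local minima of STRESS for $n$ objects in $p$ dimensions. For arbitrary nonnegative weights and dissimilarities, at most $n!\,(\log(n/\varepsilon))^{Cpn}$ local minima lie in disjoint basins of relative depth $\varepsilon\le 1/2$, where $C$ is an absolute constant. For positive data, the same bound holds for the expected number of all stationary points under independent lognormal errors of size $\varepsilon$. If $p$ is fixed and $\varepsilon$ is a sufficiently small power of $n$, the bound is $n^{n+o(n)}$, and this order is attained with unit weights. The restriction on depth cannot be dropped when $p\ge6$. Without it, the largest number of strict local minima over all dimensionalities is $2^{\Theta(n^2)}$. The upper bounds at finite precision are obtained by integrating the inverse scaling map.

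**Keywords:** Metric multidimensional scaling; Local minima; Inverse map.

## 1. Introduction

Metric multidimensional scaling starts from nonnegative *dissimilarities* $\Delta=\{\delta_{ij}\}$ and *weights* $W=\{w_{ij}\}$, given for the $N=n(n-1)/2$ pairs of $n$ objects. It represents the objects by points $x_1,\dots,x_n$ in $R^p$, where $1\le p<n$. The points are the rows of a *configuration* $X$, and their Euclidean distances form $D(X)=\{d_{ij}(X)\}$. The loss function is the STRESS of Kruskal (1964),

$$\sigma(X,W,\Delta)=\sum_{i<j}w_{ij}\,(\delta_{ij}-d_{ij}(X))^2 . \tag{1.1}$$

We write $\|\Delta\|^2=\sum_{i<j}w_{ij}\delta_{ij}^2$ and assume that this is positive. We regard $\sigma$ as a function on the closed cone $\mathcal D\subset R^N$ of all $D(X)$, so that congruent configurations are counted once. Strictness of a local minimum also refers to $\mathcal D$.

We use two counts.

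- $S(W,\Delta)$ is the number of different $D(X)$ such that $X$ has distinct points and is stationary. If all weights and dissimilarities are positive, every local minimum has distinct points (De Leeuw 1984) and is included.
- A *basin* is a nonempty, bounded, relatively open set $U\subset\mathcal D$ whose *depth* $(\min_{\partial U}\sigma-\min_{\overline U}\sigma)/\|\Delta\|^2$ is positive. A basin contains a local minimum, and normalized STRESS must rise by at least the depth on any path from that minimum out of the basin. $M(n,p,\varepsilon)$ is the largest number of disjoint basins of depth at least $\varepsilon$, over all $W$ and $\Delta$. For unit weights we write $M_1(n,p,\varepsilon)$.

The extreme dimensionalities are understood. For $p=1$, STRESS is quadratic once the order of the points is fixed (Defays 1978; Hubert and Arabie 1986). Positive data therefore have at most $n!/2$ local minima, and equal dissimilarities with unit weights attain this. For $p=n-1$ every local minimum is global (De Leeuw and Groenen 1997, Theorem 6.1).

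De Leeuw and Groenen pointed out the absence of counting results between these extremes. They introduced the *inverse map*, which gives the dissimilarities for which a configuration is stationary, and speculated that a dimension count based on it might bound the number of stationary points. Other work on intermediate $p$ provides examples (Trosset and Mathar 1997) and numerical studies (Groenen and Heiser 1996; Gim and Lee 2026). For squared distances, exact data and unit weights, extra dimensions remove all nonglobal minima (Criscitiello, McRae, Rebjock, and Boumal 2025; Yan and Zhao 2026).

To our knowledge, the growth of the number of minima of (1.1) has not been determined for any $p\ge2$. The algebraic method used for point charges (Zolotov 2023) gives $2^{O(n^2)}$. For unit weights, a grid in configuration space gives $M_1\le(n/\varepsilon)^{O(pn)}$.

In this paper we use the inverse map to determine the growth at finite precision. Throughout, $\log$ is to base 2, $0<\varepsilon\le1/2$, and $L=\log(n/\varepsilon)$. The letter $C$ denotes an absolute constant that may change between occurrences. In Section 4 we prove the upper bound

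$$n!\,\min\{(2p)^C L,\;L^C\}^{pn}. \tag{1.2}$$

It applies to $M(n,p,\varepsilon)$, and to the expectation of $S$ when positive data are randomly perturbed by a relative amount $\varepsilon$. Section 5 gives a lower bound, and the two together show that for every fixed $p$

$$M_1(n,p,\varepsilon)=n^{n+o(n)}\qquad\text{if }\ \varepsilon\le n^{-C}\ \text{ and }\ \log(1/\varepsilon)=n^{o(1)} . \tag{1.3}$$

In this range neither the dimensionality nor the precision affects the leading exponent, which is that of unidimensional scaling. Section 6 shows what happens at higher precision and in growing dimension. We begin with the inverse map.

## 2. Using the Inverse Map

Assume that all weights are positive. In Sections 2–4 a pair is denoted by a single index $e$, and $q_e=d_e^2$.

Choose $1\le r\le p$ and distinct objects $i_0,\dots,i_r$. Consider the configurations of distinct points in $R^r$ in which $x_{i_0}=0$ and, for $s\ge1$, the point $x_{i_s}$ has a positive $s$th coordinate and zeros after it. Their free coordinates $x$ range over an open subset of $R^\nu$, with $\nu=nr-r(r+1)/2\le pn$. We call this set a *chart*. There are at most $pn^{p+1}$ charts, and every configuration of distinct points is congruent to a member of one of them.

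A stationary configuration remains stationary when STRESS is restricted to its chart. With $b_e=\delta_e/d_e$, this says

$$\sum_e w_e(1-b_e)\nabla q_e(x)=0 . \tag{2.1}$$

For fixed $x$, this is the linear system solved in the Inverse Theorem of De Leeuw and Groenen (1997). We let $x$ vary as well. Let $\mathcal I$ be the set of solutions $(x,b)$ of (2.1) with $x$ in the chart and all $b_e>0$. Define $y:\mathcal I\to R^N$ by

$$y_e=\ln b_e+\tfrac12\ln q_e(x). \tag{2.2}$$

**Theorem 2.1 (Manifold).** *$\mathcal I$ is a smooth manifold of dimension $N$, whose tangent vectors are the solutions of the linearization of (2.1). For positive $\Delta$, the count $S(W,\Delta)$ is at most the number of points, summed over all charts, at which $y_e=\ln\delta_e$ for all $e$.*

*Proof.* Cholesky factorization recovers $x$ as a smooth function of the $q_e$. Hence the vectors $\nabla q_e(x)$ span $R^\nu$, and the derivative of (2.1) with respect to $b$ has rank $\nu$. The implicit function theorem gives the first statement. The second follows from $\delta_e=b_ed_e$. ■

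Averages of $S$ can now be bounded with the area formula (Federer 1969, Section 3.2). For a smooth map $\psi$ from an $N$-dimensional manifold to $R^N$ and a measurable subset $E$, it states that

$$\int_E|d\psi_1\wedge\dots\wedge d\psi_N|=\int_{R^N}\#\bigl(E\cap\psi^{-1}(t)\bigr)\,dt . \tag{2.3}$$

The next lemma connects such averages with basins.

**Lemma 2.2 (Persistence).** *Let $W$ and $\Delta$ be positive, and let $U$ be a basin of depth at least $\varepsilon$. If $|\delta'_e/\delta_e-1|\le\varepsilon/5$ for all $e$, then $U$ contains a local minimum for $(W,\Delta')$. If $S(W,\Delta')$ is finite, it contains a strict one.*

*Proof.* Normalize so that $\|\Delta\|=1$, and let $D\in U$ minimize $\sigma$ on $\overline U$. Stationarity along the ray through $D$ gives $\sigma(D)=1-\|D\|^2\le1$. On $\partial U$, therefore, $\sqrt\sigma$ exceeds its value at $D$ by at least $\varepsilon/(1+\sqrt2)>2\varepsilon/5$.

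Replacing $\Delta$ by $\Delta'$ changes $\sqrt\sigma$ by at most $\varepsilon/5$ everywhere. So all minimizers of the new STRESS on $\overline U$ lie in $U$. If there are finitely many, each is strict. ■

## 3. Grouping the Distances

The square roots $d_e=\sqrt{q_e}$ are the obstacle to counting. Introducing each as a new variable costs a factor exponential in $N$. We shall instead introduce one variable for each class of comparable distances, which requires a short list of possible groupings.

Johnson and Lindenstrauss (1984) showed that $n$ Euclidean points can be mapped into dimension $\lceil C\log n\rceil$ so that each distance is multiplied by a factor between 1 and 2. With this $C$, put

$$p'=\min(p,\lceil C\log n\rceil),\qquad \kappa=64p',\qquad m=\lfloor 2n(5+\log p')\rfloor . \tag{3.1}$$

A configuration *fits* a partition of the $N$ pairs if $q_e<\kappa q_f$ whenever $e$ and $f$ are in the same class.

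**Theorem 3.1 (Scales).** *There is a family of at most $n!\,4^{m+n}5^{p'm}$ partitions, each with at most $m$ classes, such that every configuration of $n$ distinct points in $R^p$ fits one of them.*

*Proof.* After applying the map above if necessary, we may assume that the points lie in $R^{p'}$. It then suffices to make the ratios of distances within a class smaller than $4\sqrt{p'}$.

Scale and translate the points into $[0,1)^{p'}$, and add to all of them one uniform random vector from that cube. A *cell* of level $l\ge0$ is a cube $h(k+[0,1)^{p'})$ with side $h=2^{-l}$ and integer *index* vector $k$. An occupied cell is *crowded* if another occupied cell of the same level has an index within 3 of its own in the maximum norm.

We first count the crowded cells. Take a minimum spanning tree of the points for the maximum norm. If a cell of side $h$ is crowded, some point inside it is at distance less than $4h$ from some point outside it. All edges of the tree path between these points are shorter than $4h$, and one of them leaves the cell. Thus the number of crowded cells of side $h$ is at most twice the number of tree edges shorter than $4h$ whose ends lie in different cells.

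The ends of an edge of length $\lambda$ lie in different cells with probability at most $\min(1,p'\lambda/h)$. At most $3+\log p'$ levels have $\lambda/4<h<p'\lambda$, and the probabilities for $h\ge p'\lambda$ sum to at most 2. The expected number of crowded cells is therefore at most $2n(5+\log p')$. Fix a shift for which there are at most $m$.

Order the cube $[0,2)^{p'}$, the crowded cells and the points by inclusion. This gives a rooted tree with at most $m+n$ edges, whose leaves are the $n$ points. Color each crowded cell by its index modulo 5. There are at most $4^{m+n}$ tree shapes, $n!$ labelings of the leaves and $5^{p'm}$ colorings. It remains to construct a suitable partition from this record alone.

For $i<j$, let $g_l$ be the maximum-norm distance between the indices of the level $l$ cells containing $x_i$ and $x_j$. We have $g_0\le1$ and $g_{l+1}\le2g_l+1$. Once positive, $g_l$ stays positive, and it tends to infinity. So, after any initial zeros, the sequence has a nonempty run of ones followed by a 2 or a 3.

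Both cells are crowded at all levels of that run and at the level following it. They are therefore the successive nodes on the two tree paths just after the paths to $i$ and $j$ separate. Follow these paths in step until the colors first differ by $\pm2$ modulo 5 in some coordinate. This locates the first level with $g_l\in\{2,3\}$. Assign the pair to the cell containing $x_i$ at that level.

The assignment depends only on the record and has at most $m$ classes. A pair assigned to a cell of side $h$ has Euclidean distance strictly between $h$ and $4h\sqrt{p'}$. ■

Grouping the pairs of a single configuration is the idea behind the well-separated pair decomposition of Callahan and Kosaraju (1995). Randomly shifted grids are familiar from Arora (1998), and Indyk and Wagner (2017) use compressed trees to encode approximate distances. What matters here is that the list of groupings has just one factor $n!$ and does not depend on the ratio of the largest distance to the smallest.

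## 4. Counting Stationary Points

Polynomial approximation followed by algebraic counting goes back to Yomdin (1983). Buhovsky et al. (2022) use it to count features of prescribed depth. In our problem the error of approximating a square root can be absorbed in the corresponding dissimilarity. As a result, we need no lower bound on the Hessian, on the distances, or on the singular values of $X$.

We use Bézout's inequality in the following form. A square polynomial system has at most as many nonsingular solutions as the product of its degrees (Bochnak, Coste, and Roy 1998, Section 11.5).

**Theorem 4.1 (Average).** *Let $W$ and $\Delta$ be positive. Let the $\ln\delta'_e$ be independent and uniform on the intervals of length $\varepsilon$ centered at the $\ln\delta_e$. Then*

$$\mathrm E\,S(W,\Delta')\le n!\,\min\{(2p)^CL,\;L^C\}^{pn}.$$

*Proof.* Fix a chart and a partition from the Scales Theorem. Let $E\subset\mathcal I$ consist of the points at which $x$ fits the partition and $y$ lies in the product of the given intervals. By (2.3), their contribution to the expectation is at most

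$$\varepsilon^{-N}\int_E\Bigl|\bigwedge_e dy_e\Bigr| . \tag{4.1}$$

Put $\eta=\varepsilon/(N(\kappa+2))$. Lemma A.1 of the Appendix provides a polynomial $P$, positive on $[1/\kappa,\kappa]$ and of degree $k\le Cp'^2L$, such that

$$\rho(z)=\ln\bigl(\sqrt z\,P(z)\bigr)\quad\text{satisfies}\quad|\rho|\le\eta,\ \ |\rho'|\le\eta$$

on that interval.

Choose a pair $e_c$ in each class $c$. For $e\in c$, define the following smooth functions on the open part of $\mathcal I$ that fits the partition:

$$s_c=q_{e_c}^{-1/2},\qquad z_e=s_c^2q_e,\qquad u_e=\ln\frac{b_e}{s_cP(z_e)} .$$

Then $1/\kappa<z_e<\kappa$, and (2.2) becomes the exact identity $y_e=u_e+\rho(z_e)$. Expanding the wedge product gives

$$\Bigl|\bigwedge_e dy_e\Bigr|\le\sum_A\eta^{|A|}\,\Bigl|\bigwedge_{e\in A}dz_e\wedge\bigwedge_{e\notin A}du_e\Bigr|, \tag{4.2}$$

where $A$ runs over all sets of pairs.

Let $\psi_A$ be the map with coordinates $z_e$ for $e\in A$ and $u_e$ for $e\notin A$. Call a point *regular* if $d\psi_A$ is invertible there. We claim that each fiber of $\psi_A$ contains at most

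$$\beta=4^m(8k+4)^\nu$$

regular points.

If $|A|>\nu$ there are none, because the $z_e$ depend on $x$ only. Otherwise fix the value of $\psi_A$. Take as unknowns $x$, the $s_c$, and the $b_e$ with $e\in A$. They satisfy

$$s_c^2q_{e_c}(x)=1\quad\text{for each class }c, \tag{4.3}$$

$$q_e(x)=z_eq_{e_c}(x)\quad\text{for }e\in A\cap c, \tag{4.4}$$

and the $\nu$ equations (2.1), into which we substitute

$$b_e=\exp(u_e)\,s_cP\bigl(s_c^2q_e(x)\bigr)\quad\text{for }e\in c\setminus A. \tag{4.5}$$

This is a square polynomial system. Its three groups of equations have degrees at most $4$, $2$ and $4k+2$, so the product of the degrees is at most $\beta$. Different points of the fiber give different solutions.

Consider a null vector $(\dot x,\dot s,\dot b_A)$ of the Jacobian of this system at a regular point. Equation (4.3) gives $\dot s_c=ds_c(\dot x)$. Define the remaining $\dot b_e$ by differentiating (4.5). Then $(\dot x,\dot b)$ satisfies the linearization of (2.1), so it is tangent to $\mathcal I$. By (4.4) and (4.5) it is annihilated by $d\psi_A$. It therefore vanishes, and so does $\dot s$. The solution is nonsingular, and Bézout's inequality proves the claim.

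The image $\psi_A(E)$ lies in a box of volume $\kappa^{|A|}(\varepsilon+2\eta)^{N-|A|}$. Apply (2.3) to the regular points of each $\psi_A$ in $E$. By (4.2), the quantity (4.1) is at most

$$\varepsilon^{-N}\beta\sum_A(\eta\kappa)^{|A|}(\varepsilon+2\eta)^{N-|A|}=\beta\Bigl(1+\frac1N\Bigr)^N\le3\beta .$$

Summing over charts and partitions, and using (3.1), we obtain

$$\mathrm E\,S\le 3pn^{p+1}\,n!\,4^{2m+n}\,5^{p'm}(8k+4)^{pn}\le n!\,\bigl((2p')^CL\bigr)^{pn}.$$

Finally, $p'\le p$, $p'\le CL$ and $L\ge2$. ■

In particular, for positive $W$ the count $S$ is finite for almost all positive $\Delta$. The theorem also covers the lognormal errors used by Ramsay (1977).

**Corollary 4.2 (Lognormal).** *Theorem 4.1 also holds if the $\ln\delta'_e$ are independent and normal, with means $\ln\delta_e$ and standard deviation $\varepsilon$.*

*Proof.* Let $f$ be their joint density, and let $v$ be uniform on the centered cube of side $\varepsilon/N$. Jensen's inequality gives

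$$\mathrm E f(t+v)\ge f(t)\exp\bigl(-\mathrm E|v|^2/(2\varepsilon^2)\bigr)\ge f(t)/2.$$

Thus $f$ is at most twice a mixture of uniform densities on cubes of side $\varepsilon/N$. Apply the Average Theorem to each cube, and note that $\log(nN/\varepsilon)\le3L$. ■

The next corollary involves no randomness and no assumption of general position.

**Corollary 4.3 (Depth).** $M(n,p,\varepsilon)\le n!\,\min\{(2p)^CL,\;L^C\}^{pn}$.

*Proof.* Take any finite family of disjoint basins of depth at least $\varepsilon$. The depth of a fixed set is continuous in the data. We can therefore replace zero weights and dissimilarities by positive ones while keeping all depths at least $\varepsilon/2$.

Now perturb as in Theorem 4.1, with intervals of length $\varepsilon/10$. By the Persistence Lemma, $S(W,\Delta')$ is at least the size of the family for every outcome. Take expectations. ■

## 5. Clustered Data

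We now show that the factor $n!$ is needed in every fixed dimensionality. The data are the distances of a clustered configuration, with a small constant added to their squares. The clusters are placed so that each opens along a line, on which its members can stand in any order.

In this section and the next, weights are equal to one, and we find basins as follows. Suppose that $\{\sigma<s\}$ is partitioned into relatively open sets, each containing a point with $\sigma\le s-\gamma$. These sets are bounded, and $\sigma\ge s$ on their boundaries. They are thus disjoint basins of depth at least $\gamma/\|\Delta\|^2$.

Put $\ell=2(1+\ln n)$.

**Lemma 5.1 (Line).** *Let $H$ be a positive definite $p\times p$ matrix with eigenvalues $\lambda_1\le\lambda_2\le\cdots$, and let $f$ be a unit eigenvector for $\lambda_1$. If $p>1$, assume $\lambda_2\ge8\ell^2\lambda_1$. For $k\le n$, the function*

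$$G(v_1,\dots,v_k)=\sum_iv_i'Hv_i-2\sum_{i<j}|v_i-v_j|$$

*attains its minimum at $v_i=(2i-k-1)f/\lambda_1$ and at all permutations of these vectors. If two of the numbers $f'v_i$ are equal, $G$ exceeds its minimum by at least $1/\lambda_1$.*

*Proof.* Write $v_i=\xi_if+\eta_i$ with $\eta_i\perp f$, and number the vectors so that $\xi_1\le\dots\le\xi_k$. Put $\xi_i^*=(2i-k-1)/\lambda_1$ and $\zeta=\xi-\xi^*$. A double subscript denotes a difference, as in $\xi_{ij}=\xi_j-\xi_i$ for $i<j$. Since $\sum_{i<j}\xi_{ij}=\lambda_1\sum_i\xi_i^*\xi_i$,

$$G\ge-\lambda_1|\xi^*|^2+\lambda_1|\zeta|^2+\lambda_2\sum_i|\eta_i|^2-\sum_{i<j}E_{ij},\qquad E_{ij}=2(|v_{ij}|-\xi_{ij}). \tag{5.1}$$

For $p=1$ the last two terms are absent. With $K=8\ell$ we claim that

$$E_{ij}\le\frac{K|\eta_{ij}|^2+4\zeta_{ij}^2/K}{\xi^*_{ij}} . \tag{5.2}$$

If $\xi_{ij}\ge\xi^*_{ij}/2$, this follows from $E_{ij}\le|\eta_{ij}|^2/\xi_{ij}$. Otherwise $|\zeta_{ij}|>\xi^*_{ij}/2$, and it follows from $E_{ij}\le2|\eta_{ij}|\le K|\eta_{ij}|^2/\xi^*_{ij}+\xi^*_{ij}/K$.

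For any vectors $t_i$ we have

$$\sum_{i<j}\frac{|t_{ij}|^2}{\xi^*_{ij}}\le\lambda_1\sum_i|t_i|^2\sum_{j\ne i}\frac1{|i-j|}\le\lambda_1\ell\sum_i|t_i|^2 .$$

Hence $\sum E_{ij}\le8\ell^2\lambda_1\sum|\eta_i|^2+\lambda_1|\zeta|^2/2$, and (5.1) gives

$$G\ge-\lambda_1|\xi^*|^2+\lambda_1|\zeta|^2/2.$$

The stated vectors attain $-\lambda_1|\xi^*|^2$. If $\xi_i=\xi_{i+1}$, then $\zeta_i-\zeta_{i+1}=2/\lambda_1$, so that $|\zeta|^2\ge2/\lambda_1^2$. ■

**Theorem 5.2 (Factorial).** *For all $1\le p<n$ there are positive Euclidean dissimilarities for which unit-weight STRESS has at least*

$$\frac{n!}{(Cp\log^2n)^n}$$

*disjoint basins of depth at least $n^{-C}$.*

*Proof.* For $p=1$, take all $\delta_{ij}=1$. On centered configurations, STRESS is a constant plus the function $G$ with $H=n$. The Line Lemma gives $n!/2$ basins of depth at least $1/(nN)$.

Let $p\ge2$, $h=\lceil60\ell^2\rceil$ and $g=2h(p-1)$. If $g\ge n$, one basin suffices, and exact distances in $R^p$ provide it.

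Otherwise, divide $n-1$ objects into $g$ clusters whose sizes $n_a$ are $m$ or $m+1$, with $m\ge1$. Let $\mathbf e_1,\dots,\mathbf e_p$ be the coordinate vectors. Put one cluster at each site $\pm t\mathbf e_s$, for $s<p$ and integers $h<t\le2h$. Put the last object, as a cluster of its own, at $\mathbf e_p$. Let $Z$ be this configuration after centering, and set

$$\delta_{ij}=\bigl(d_{ij}^2(Z)+\tau^2\bigr)^{1/2}, \tag{5.3}$$

with $\tau>0$ to be chosen. These are Euclidean distances, obtained by giving each object a private coordinate equal to $\tau/\sqrt2$.

The rows of $Z$ have norm at most $2n$. For a unit vector $v$ we have $n|Zv|^2=\sum_{i<j}((z_i-z_j)'v)^2\ge1$. To see this, keep only the pairs of opposite sites and the pairs joining $\mathbf e_p$ to $\pm2h\mathbf e_1$. Thus the Alignment Lemma A.2 applies to $Z$.

Different sites are at least 1 apart. If the rows of $Y$ are bounded by a fixed power of $n$, Taylor's formula therefore gives, for $\tau\le n^{-C}$,

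$$\sigma(Z+\tau Y)=\tau^2\bigl(F(Y)+O(n^C\tau)\bigr), \tag{5.4}$$

$$F(Y)=\sum_{\text{between}}\bigl(u_{ij}'(y_i-y_j)\bigr)^2+\sum_{\text{within}}(|y_i-y_j|-1)^2 .$$

The sums run over pairs between and within clusters, and $u_{ij}=u_{ab}$ is the unit vector joining the sites of the two clusters $a$ and $b$.

Write $y_i=\bar y_a+v_i$, where $\bar y_a$ is the cluster mean. The cross terms vanish, and

$$F(Y)=\text{constant}+\sum_{a<b}n_an_b\bigl(u_{ab}'(\bar y_a-\bar y_b)\bigr)^2+\sum_aG_a . \tag{5.5}$$

Here $G_a$ is the function of the Line Lemma for the $v_i$ in cluster $a$, with

$$H_a=n_aI+\sum_{b\ne a}n_bu_{ab}u_{ab}' .$$

For the last object, $G_a=0$.

Consider a cluster at $\pm t\mathbf e_s$. Since $\mathbf e_p'H_a\mathbf e_p\le n_a+1$, we have $1\le\lambda_1\le\min(3m,n)$. Now let $v\perp\mathbf e_p$. The other sites on axis $s$ contribute at least $(2h-1)m(\mathbf e_s'v)^2$ to $v'H_av$. Two sites $\pm\tilde t\mathbf e_r$ on another axis contribute at least

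$$\frac{2m\tilde t^{\,2}}{t^2+\tilde t^{\,2}}(\mathbf e_r'v)^2\ge\frac{2m}5(\mathbf e_r'v)^2 .$$

Thus $v'H_av\ge(2hm/5)|v|^2$ on a hyperplane, and $\lambda_2\ge2hm/5\ge8\ell^2\lambda_1$. The Line Lemma applies, with an eigenvector that we call $f_a$.

By (5.5), the minimum $F^*\le F(0)\le N$ is attained with all cluster means zero, and with the numbers $f_a'y_i$ in any prescribed order within each cluster. A tie within a cluster forces $F\ge F^*+1/n$.

Let $\Omega=\{\sigma<\tau^2(F^*+1/(2n))\}$. On $\Omega$, every distance is within $(n+1)\tau$ of $d_{ij}(Z)$. The Alignment Lemma gives a continuous choice of representatives $Z+\tau Y$, with the rows of $Y$ bounded by a power of $n$ that does not depend on $\tau$. Choose $\tau=n^{-C}$ so small that the error term in (5.4) is at most $1/(4n)$. Then $F(Y)<F^*+1/n$ on $\Omega$. There are no ties, so the orders within clusters are locally constant on $\Omega$.

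Each minimizing $Y$ described above is centered and satisfies $Y'Z=0$, so $Z+\tau Y$ is its own representative. Its STRESS is at most $\tau^2(F^*+1/(4n))$. We obtain $\prod_an_a!$ basins of depth at least $\tau^2/(4n\|\Delta\|^2)\ge n^{-C}$. The multinomial theorem gives

$$\prod_an_a!\ge(n-1)!/g^{n-1}\ge n!/(2g)^n,$$

which completes the proof. ■

**Corollary 5.3 (Growth).** *There is an absolute constant $C_0$ with the following property. Fix $p$ and let $n\to\infty$, with $\varepsilon\le n^{-C_0}$ and $\log(1/\varepsilon)=n^{o(1)}$. Then $M_1(n,p,\varepsilon)$, $M(n,p,\varepsilon)$, and the supremum over positive data of the expectation in Theorem 4.1 are all $n^{n+o(n)}$.*

*Proof.* The upper bounds are Theorem 4.1 and Corollary 4.3. The lower bounds follow from Theorem 5.2 and the Persistence Lemma. ■

## 6. High-dimensional Scaling

The factor involving $L$ in (1.2) cannot be omitted. To show this we use the fact that, with unit weights, groups of objects at dissimilarity zero from one another can rotate independently about a common centroid. Small positive dissimilarities then give each group many preferred orientations. We generate these with polygons in orthogonal planes, an arrangement known from Lenz's construction for repeated distances (Erdős 1960).

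Let $p\ge2$, and let $k\ge4$ be even. Split $R^p$ into orthogonal *factors*, namely $\lfloor p/2\rfloor$ planes and, for odd $p$, one line. In each plane take the vertices $a$ of a regular $k$-gon on the unit circle, with masses $\omega_a=1/k$. On the line take the two unit vectors, with masses $1/4$. These *anchors* number at most $pk/2$. For unit vectors $u$ define

$$\phi(u)=\sum_a\omega_a|u-a|,\qquad \phi^*=\max\phi .$$

We say that $u$ is on a *wall* if its projection on some plane is a nonnegative multiple of an anchor in that plane. The walls divide the unit sphere into $k^{\lfloor p/2\rfloor}$ open *sectors*.

**Lemma 6.1 (Wall).** *On the walls, $\phi\le\phi^*-\gamma$ with $\gamma=(2p)^{-Ck}$. Every sector contains a maximizer of $\phi$.*

*Proof.* Let $t_s$ be the squared length of the projection of $u$ on factor $s$. In a plane, let $\theta_s$ be the angle of the projection, measured from an anchor. Expand $|u-a|=\sqrt2\,(1-u'a)^{1/2}$ in its binomial series, which converges absolutely. The anchors come in opposite pairs, so

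$$\phi=\text{constant}-\sqrt2\,\Phi,\qquad \Phi=\sum_s\sum_{l\ge1}c_lA_{sl}t_s^l,\qquad c_l=\Bigl|\binom{1/2}{2l}\Bigr|\ge\frac1{16l^2}.$$

For the line, $A_{sl}=1/2$. For a plane, $A_{sl}=k^{-1}\sum_j\cos^{2l}(\theta_s-2\pi j/k)$. In both cases $A_{s1}=1/2$, $A_{s2}\ge1/4$ and $0\le A_{sl}\le1/2$.

Let $u$ be on a wall belonging to plane $s$, and let $t_r\ge1/p$ be the largest of the squared lengths.

Suppose first that $t_s\le t_r/3$. Replace $t_s$ and $t_r$ by their mean, and set $\theta_s=\theta_r$ if factor $r$ is a plane. The new $A_{sl}$ are at most $A_{rl}$. The sum of the terms with $l=1$ does not change. For $l\ge2$, the two factors now contribute at most $2c_lA_{rl}(2t_r/3)^l\le\frac89c_lA_{rl}t_r^l$. Thus $\Phi$ decreases by at least $c_2/(36p^2)$.

Suppose next that $t_s>t_r/3\ge1/(3p)$. Each $A_{sl}$ is a nonnegative combination of the functions $\cos(jk\theta_s)$, $j\ge0$, all of which equal 1 on the wall. For $l=k/2$ the coefficient of $\cos k\theta_s$ is $2^{1-k}$. Averaging over $\theta_s$ shows that some angle decreases $\Phi$ by at least $c_{k/2}2^{1-k}(3p)^{-k/2}$.

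This proves the first statement, and it follows that some sector contains a maximizer. Rotations of the separate planes through multiples of $2\pi/k$ preserve $\phi$ and permute the sectors transitively. ■

**Theorem 6.2 (Rods).** *Let $p\ge2$, let $k\ge4$ be even with $pk\le2n$, and put $B=\lfloor(n-pk/2)/2\rfloor$. Then*

$$M_1\bigl(n,p,\;n^{-C}(2p)^{-Ck}\bigr)\ge k^{\lfloor p/2\rfloor B}.$$

*Proof.* Divide the objects into $B$ blocks of two, called *rods*, and one remaining block. Let $Z$ be the configuration for the remaining block that consists of the anchors, with any surplus points at the origin. It satisfies the hypotheses of the Alignment Lemma. Let $d^*_{ij}$ equal $d_{ij}(Z)$ in this block and 2 in each rod.

Within a block of size $n_b$, set $\delta_{ij}=(n/n_b)d^*_{ij}$. Between anchor $a$ and the first object of each rod, set the dissimilarity to $\tau\omega_a$. Set all other dissimilarities to zero.

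Let $\bar x_b$ be the block centroids and $\bar x$ the overall centroid. The identity

$$\sum_{i<j}d_{ij}^2=\sum_b\Bigl(\frac n{n_b}\sum_{i<j\text{ in }b}d_{ij}^2+nn_b|\bar x_b-\bar x|^2\Bigr)$$

gives, with a constant $c$ and with $x_{(b)}$ the first point of rod $b$,

$$\sigma=c+Q-2\tau\sum_{\text{rods }b}\ \sum_a\omega_a|x_{(b)}-x_a|, \tag{6.1}$$

$$Q=\sum_b\Bigl(\frac n{n_b}\sum_{i<j\text{ in }b}(d_{ij}-d^*_{ij})^2+nn_b|\bar x_b-\bar x|^2\Bigr).$$

Put $s_0=c-2\tau B\phi^*$ and $\Omega=\{\sigma<s_0+\tau\gamma\}$, with $\gamma$ from the Wall Lemma. All distances are at most $4+4\sqrt Q$, so (6.1) gives $Q\le n^C\tau(1+\sqrt Q)$ on $\Omega$. If $\tau$ is below a sufficiently small power of $n$, it follows that $Q\le n^C\tau$.

Use the Alignment Lemma to choose representatives on $\Omega$. The anchors are then within $n^C\sqrt\tau$ of their positions in $Z$. Each $x_{(b)}$ is within $n^C\sqrt\tau$ of the unit vector $u_b=x_{(b)}/|x_{(b)}|$, which depends continuously on $D(X)$. By (6.1),

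$$\sigma\ge c-2\tau\sum_b\phi(u_b)-n^{C_1}\tau^{3/2}$$

for an absolute constant $C_1$, which we may take as large as we like. Choose $\tau=\gamma^2n^{-2C_1}$. If some $u_b$ were on a wall, we would have $\sigma\ge s_0+\tau\gamma$. Hence the list of sectors containing $u_1,\dots,u_B$ is locally constant on $\Omega$.

Every list occurs at STRESS $s_0$. Place the large block at $Z$ and rod $b$ at $\pm u_b$, where $u_b$ maximizes $\phi$ in the required sector. This gives $k^{\lfloor p/2\rfloor B}$ basins of depth at least $\tau\gamma/\|\Delta\|^2\ge\gamma^3n^{-C}$. ■

**Corollary 6.3 (Strict).** *For fixed $p\ge2$, unit-weight STRESS can have at least $n^{(\lfloor p/2\rfloor/2-o(1))n}$ strict local minima. The largest number of strict local minima for $n$ objects, over all $p$ and all dissimilarities, is $2^{\Theta(n^2)}$, both for unit weights and for arbitrary weights.*

*Proof.* Take the basins of Theorem 6.2. First make the dissimilarities positive, and then perturb them so that $S$ is finite, as Theorem 4.1 permits. If both changes are small enough, the Persistence Lemma puts a strict local minimum in every basin. An even $k\sim n/\log n$ gives the first statement. The choice $k=4$, $p=\lfloor n/4\rfloor$ gives $2^{n^2/16-O(n)}$ strict local minima.

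For the upper bound, any finite set of strict local minima lies in disjoint basins. By the same perturbation, it suffices to bound $S$ for positive data with $S$ finite. Consider the real solutions $(X,s)$ of

$$s_{ij}^2d_{ij}^2(X)=1,\qquad\sum_{j\ne i}w_{ij}(1-\delta_{ij}s_{ij})(x_i-x_j)=0 .$$

A real algebraic set defined by equations of degree at most 4 in $t$ unknowns has at most $4\cdot7^{t-1}$ components (Milnor 1964). The signs of the $s_{ij}$ are constant on each component. Where they are all positive, $D(X)$ takes finitely many values and is therefore constant. Thus $S\le7^{N+np}$. ■

For $p\ge6$ the first bound is at least $(n!)^{3/2-o(1)}$, so the Growth Corollary fails at unlimited precision. Its condition $\log(1/\varepsilon)=n^{o(1)}$ cannot be relaxed to any fixed power of $n$ if all fixed $p$ are to be covered. Indeed, for $L=n^\alpha$ with $0<\alpha<1$, the Rods Theorem with $k$ proportional to $L$ gives $n^{(\alpha\lfloor p/2\rfloor/2-o(1))n}$ basins.

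Together, the two constructions match the logarithm of the upper bound while dimensionality and precision both vary.

**Corollary 6.4 (Order).** *There is an absolute constant $C_0$ such that, if $n\ge C_0$, $p\le\sqrt n$ and $\max(C_0\log n,\log^2p)\le L\le n$, then both $\log M_1(n,p,\varepsilon)$ and $\log M(n,p,\varepsilon)$ are*

$$\Theta(n\log n+pn\log L),$$

*with absolute implied constants.*

*Proof.* The upper bound is Corollary 4.3. Theorem 5.2 gives $\log M_1\ge\frac13n\log n$, which suffices for $p=1$.

For $p\ge2$, let $k$ be the largest even integer not exceeding $c\sqrt L$, where $c\le1$ is a small absolute constant. Since $\log 2p\le2\sqrt L$, the depth in Theorem 6.2 is at least $n2^{-L}=\varepsilon$ when $c$ is small and $C_0$ is large. We also have $B\ge n/5$ and $k\ge\max(4,L^{1/4})$. Hence $\log M_1\ge pn(\log L)/60$. Take the larger of the two lower bounds. ■

We have not determined the largest number of strict local minima for fixed $p\ge2$ when arbitrarily shallow minima are counted and the data are not perturbed. Its logarithm lies between constant multiples of $n\log n$ and $n^2$.

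## Appendix

**Lemma A.1 (Root).** *Let $\kappa\ge2$ and $0<\eta\le1/2$. There is a polynomial $P$ of degree at most $C\kappa^2\log(\kappa/\eta)$, positive on $[1/\kappa,\kappa]$, such that $\rho(z)=\ln(\sqrt zP(z))$ satisfies $|\rho|\le\eta$ and $|\rho'|\le\eta$ on that interval.*

*Proof.* Put $t=1-z/\kappa\in[0,1-\kappa^{-2}]$. Write $(1-t)^{-1/2}=\sum a_lt^l$, so that $0<a_l\le1$ and $(l+1)a_{l+1}=(l+\frac12)a_l$. Take $P(z)=\kappa^{-1/2}\sum_{l\le k}a_lt^l$. Then $g(t)=\sqrt zP(z)$ satisfies $g(0)=1$ and

$$|g'(t)|=(k+\tfrac12)a_kt^k(1-t)^{-1/2}\le(k+1)\kappa\exp(-k/\kappa^2).$$

For $k=\lceil C\kappa^2\log(\kappa/\eta)\rceil$ this is at most $\eta/2$. Hence $|g-1|\le\eta/2$, and both bounds follow. ■

The second lemma is a quantitative form of the usual Procrustes rotation.

**Lemma A.2 (Alignment).** *Let $Z$ be a centered $k\times p$ configuration, $k\le n$, with rows of norm at most $2n$ and smallest singular value at least $1/n$. Let $\theta\le n^{-C}$, and consider the $n\times p$ configurations $X$ with $|d_{ij}(X)-d_{ij}(Z)|\le\theta$ for $i,j\le k$. Each has a congruent copy $\hat X$, depending continuously on $D(X)$ alone, with $|\hat x_i-z_i|\le n^C\theta$ for $i\le k$. If the first $k$ rows $X_0$ of $X$ are centered and $X_0'Z=Z'Z$, then $\hat X=X$.*

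*Proof.* Translate $X$ so that $X_0$ is centered. Then $XX_0'$ is a linear function of the squared distances, and $X_0X_0'=ZZ'+O(n^C\theta)$. Consequently

$$T=Z'X_0X_0'Z=(Z'Z)^2+O(n^C\theta)$$

has all eigenvalues at least $n^{-4}/2$. On such matrices the inverse square root is Lipschitz with constant $n^C$.

The matrix $X_0'ZT^{-1/2}$ is orthogonal. Hence $\hat X=XX_0'ZT^{-1/2}$ is congruent to $X$ and is a continuous function of $D(X)$. Its first $k$ rows are

$$ZZ'Z(Z'Z)^{-1}+O(n^C\theta)=Z+O(n^C\theta).$$

If $X_0'Z=Z'Z$, the orthogonal matrix is the identity. ■
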